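# Optimal Finite-Sample Guarantees for Decision-Focused Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples ensure that every contextual uncertainty set meeting a sampled conditional value-at-risk (CVaR) constraint also meets the chance constraint on unseen data. With $q$ set parameters, risk level $\eta$ and margin $\kappa$, the guarantee of Wang, Van Parys and Stellato needs at least of order $q/(\eta^2\kappa^2)$ samples. In their setting, with $p\ge3$ context features and with fixed Lipschitz constants, confidence and decision dimension, we show that the correct order is
$$\eta^{-1}\min\{(q\log q)^{1-2/p}\kappa^{-2},\ \kappa^{-p}\}.$$
Our general upper and lower bounds agree up to a factor depending only on $p$. The main tool is a deviation bound in which a supremum over scales replaces the entropy integral. We also give a convex program that does at least as well as the global optimum of the bi-level learning problem and inherits the $q$-independent guarantee.

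## 1 Introduction

Robust optimization (RO) protects a decision against every outcome in an uncertainty set. When side information is available, the set can depend on the context and can be fitted to the cost of the decisions it produces. Such a set need not contain most outcomes, so coverage no longer explains why the decisions are safe.

Wang, Van Parys and Stellato (2023), henceforth WVS, train these sets under a sampled CVaR constraint. Their Theorem 4.1 shows that, with high probability, every parameter satisfying this constraint with a margin also satisfies the chance constraint. Their Theorem 3.2 shows that the accumulation points of an augmented Lagrangian method are feasible or stationary for the constraint violation.

They point out two limitations. Their guarantee needs many more samples than parameters, and their training method has no global optimality guarantee. We address both by measuring the complexity of the decisions as functions of the context.

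### 1.1 Our contributions

- We find the optimal sample size for the guarantee of WVS, Theorem 4.1 (Theorem 2). It saves a factor $1/\eta$ and needs no bound on the constraint values. For fixed Lipschitz constants, it is sublinear in $q$ and stays bounded as $q\to\infty$.
- We prove a matching lower bound, with no logarithmic gap, on robust linear programs with ellipsoidal sets (Theorem 3).
- We prove a deviation bound for arbitrary classes that involves no entropy integral (Theorem 1). It can certify the chance constraint at sample sizes where the true CVaR constraint fails (Example 1).
- We give a convex training problem that is feasible whenever the bi-level problem is, and whose value is no larger (Proposition 1 and Corollary 1).

### 1.2 Related work

**Generalization of risk constraints.** Covering arguments for sampled chance constraints appear in Luedtke and Ahmed (2008). The rate $(\eta N)^{-1/2}$ for the CVaR is known for one decision (Wang and Gao, 2010) and in PAC-Bayesian form (Mhammedi et al., 2020). Uniform bounds are given by Lee et al. (2020) and Mulumudi et al. (2026), and Rademacher bounds for decision-focused losses by Mandi et al. (2026) and Tan et al. (2026). Example 1 shows that controlling the CVaR itself cannot give our result in general.

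**Margin bounds.** A CVaR constraint is a hinge-loss constraint (Takeda and Sugiyama, 2008). Our symmetrization follows the margin analyses of Bartlett (1998) and Cortes et al. (2021). Larsen and Schalburg (2025) give sharp margin bounds for halfspaces. Absorbing fluctuations into a negative term is the idea behind the offset complexities of Liang et al. (2015). Here that term comes from the gap between the hinge and the indicator. To our knowledge, the resulting removal of the entropy integral is new.

**Lipschitz classes.** Our entropy estimates adapt those of Kolmogorov and Tikhomirov (1959) and Zhang (2002). Bubeck and Sellke (2021) also combine a parameter count with Lipschitz continuity, under an isoperimetric assumption that we do not need. Our lower bound uses a maximum over nearly orthogonal directions, as in Feldman (2016).

**Calibration on held-out data.** A separate sample gives guarantees that do not depend on the model size (Cotter et al., 2019; Hong et al., 2021; Chen et al., 2026). They concern the output of a specific procedure, whereas the guarantee studied here covers all feasible points of the training problem.

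**Training methods.** Lagrangian methods for nonsmooth problems reach stationary points (Xiao et al., 2024). Our convex program combines three known ideas: Lipschitz decision rules (Zhang et al., 2024), an explicit Kirszbraun extension (Azagra et al., 2021), and the reconstruction of a set from a decision (Hong et al., 2021).

### 1.3 Layout of the paper

Section 2 states the problem, Section 3 the convex program, and Section 4 the probabilistic guarantees. The longer proofs are in the appendices. The symbols $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$.

## 2 The optimization problem

### 2.1 The bi-level problem

A context $x\in X\subset\mathbf R^p$ and an uncertain parameter $u\in\mathbf R^m$ have an unknown joint law $\mathbf P$. Decisions lie in a compact convex set $\mathcal Z\subset\mathbf R^{n+1}$, and $z_{n+1}$ is an epigraph variable for the cost $f$. The uncertain constraint is
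$$g(z,u,x)=\max_{l=1,\dots,L}g_l(z,u,x),\qquad g_1=f-z_{n+1},$$
with every $g_l$ convex in $z$. A parameter $\theta\in\Theta\subset\mathbf R^q$ determines a set $\mathcal U(\theta,x)$ and a decision
$$z(\theta,x)\in\operatorname*{argmin}_{z\in\mathcal Z}\{z_{n+1}\mid g(z,u,x)\le0\ \text{ for all }u\in\mathcal U(\theta,x)\}.\tag{1}$$
Performance is measured by $\Phi=\gamma f+z_{n+1}$, with $\gamma\ge0$.

### 2.2 Data-driven approximation

We observe $N$ independent samples $(u^i,x^i)$ from $\mathbf P$. Fix $\eta\in(0,1)$, $\beta\in(0,1/2]$ and $0<\kappa\le B$. A *rule* is a measurable map $z:X\to\mathcal Z$. It is *sample-feasible* if
$$\alpha+\frac1{\eta N}\sum_{i=1}^N\big(g(z(x^i),u^i,x^i)-\alpha\big)_+\le-\kappa\quad\text{for some }\alpha\in[-B,B].\tag{2}$$
It is *safe* if $\mathbf P(g(z(x),u,x)>0)\le\eta$. Our $\kappa$ is $-(\kappa+\epsilon)$ in the notation of WVS.

The sampled bi-level problem minimizes the sample mean of $\Phi$ over the sample-feasible rules in $\mathcal R_\Theta=\{z(\theta,\cdot)\mid\theta\in\Theta\}$.

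**Definition 1 (Certified class).** A class of rules is *certified* if, with probability at least $1-\beta$, all of its sample-feasible members are safe.

We use the usual measurability conventions for suprema over classes.

**Assumption 1 (Lipschitz decisions).** We have $X\subset[0,1]^p$, and $\Theta$ lies in the unit ball. There are constants $D,\Lambda\ge B$ such that $\mathcal Z$ lies in the ball of radius $\Lambda$, each $g_l(\cdot,u,x)$ is 1-Lipschitz on that ball for $(u,x)$ in the support of $\mathbf P$, and
$$\|z(\theta,x)-z(\theta',x')\|\le D\|\theta-\theta'\|+\Lambda\|x-x'\|.$$

Up to rescaling $x$, $\theta$ and $g$, this is the setting in which WVS verify the Lipschitz hypothesis of their Theorem 4.1. Their Theorem 3.1 gives Lipschitz continuity in both $\theta$ and $x$, although their guarantee uses only the first. Since the CVaR term has range of order $B/\eta$, they certify $\mathcal R_\Theta$ for $N$ of order
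$$\frac{B^2}{\eta^2\kappa^2}\Big(q\log\frac{D}{\eta\kappa}+\log\frac1\beta\Big).\tag{3}$$

We write $\mathcal R_\Lambda$ for the class of all $\Lambda$-Lipschitz rules, so that $\mathcal R_\Theta\subset\mathcal R_\Lambda$.

## 3 Learning the uncertainty set

The class $\mathcal R_\Lambda$ is convex. Optimizing over its values at the sample gives the convex program
$$\begin{array}{ll}\text{minimize}&\frac1N\sum_i\Phi(z^i,u^i,x^i)\\[2pt]
\text{subject to}&\alpha+\frac1{\eta N}\sum_i\big(g(z^i,u^i,x^i)-\alpha\big)_+\le-\kappa,\quad|\alpha|\le B,\\[2pt]
&z^i\in\mathcal Z,\quad\|z^i-z^j\|\le\Lambda\|x^i-x^j\|\quad\text{for all }i,j.\end{array}\tag{4}$$
For pieces affine in $z$ and polyhedral $\mathcal Z$, this is a second-order cone program of polynomial size.

At a new context $x$, let $\pi$ minimize the convex quadratic
$$\Lambda^2\Big\|2x-\sum_i\pi_ix^i\Big\|^2+\Big\|\sum_i\pi_iz^i\Big\|^2+\sum_i\pi_i\big(\Lambda^2\|x^i\|^2-\|z^i\|^2\big)\tag{5}$$
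over the probability simplex. This is the formula of Azagra et al. (2021) for a finite set. Define
$$\hat z(x)=\sum_i\pi_iz^i,\qquad\hat{\mathcal U}(x)=\{u\mid g(\hat z(x),u,x)\le0\}.$$
If the pieces are affine in $u$, then $\hat{\mathcal U}(x)$ is a polyhedron with at most $L$ facets.

**Proposition 1 (Global optimality).** *Let Assumption 1 hold.*

*(a) If the sampled bi-level problem is feasible, then so is (4), and its value is at most the bi-level global optimum.*

*(b) For any solution of (4), we have $\hat z\in\mathcal R_\Lambda$ and $\hat z(x^i)=z^i$.*

*(c) Problem (1) with the set $\hat{\mathcal U}(x)$ has value at most $\hat z_{n+1}(x)$. If $\hat z$ is safe, so is every rule that is feasible for this robust problem.*

*Proof.* For (a), the values at the sample of any sample-feasible $z(\theta,\cdot)$ are feasible for (4).

For (b), rescale so that $\Lambda=1$, and write $\bar x=\sum_i\pi_ix^i$. Adding the optimality conditions of (5) at $x$ and at $x'$ gives
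$$\|\hat z(x)-\hat z(x')\|^2\le2\langle x-x',\bar x-\bar x'\rangle-\|\bar x-\bar x'\|^2\le\|x-x'\|^2.$$
Thus $\hat z$ is well defined and Lipschitz, and it takes values in $\mathcal Z$ by convexity. At $x=x^j$, the derivative of (5) from vertex $j$ toward vertex $i$ is $\|x^i-x^j\|^2-\|z^i-z^j\|^2\ge0$. Hence vertex $j$ is optimal.

For (c), the decision $\hat z(x)$ is robustly feasible by construction. A robustly feasible decision can fail only when $u\notin\hat{\mathcal U}(x)$, that is, only when $\hat z(x)$ fails. ∎

For $\gamma=0$, the robust solutions for $\hat{\mathcal U}$ therefore have a sample objective no larger than the bi-level global optimum. For $\gamma>0$, we deploy $\hat z$ itself.

## 4 Probabilistic guarantees of constraint satisfaction

### 4.1 A deviation bound without an entropy integral

For a rule $z$, let $\varphi_z(u,x)$ be $g(z(x),u,x)$ clipped to $[-B,B]$. We use covers that may fail on a small set.

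**Definition 2 (Entropy profile).** A function $h:(0,B]\to[0,\infty)$ is an *entropy profile* of a class $\mathcal R$ if the following holds. For every finitely supported law $Q$ on the support of $\mathbf P$, every $\delta\in(0,B]$ and every $t\ge0$, there is a set of at most $e^{(1+t)h(\delta)}$ functions that contains, for each $z\in\mathcal R$, some $\psi$ with
$$Q(|\varphi_z-\psi|>\delta)\le\eta e^{-t}.$$

In particular, the logarithm of the sup-norm covering number is an entropy profile.

**Theorem 1 (Deviation bound).** *There are absolute constants $c_0\in(0,1/16]$ and $C_0$ such that any class with entropy profile $h$ is certified whenever*
$$\eta N\kappa^2\ge C_0\Big(\sup_{c_0\kappa\le\delta\le B}\delta^2h(\delta)+B^2\log\frac1\beta\Big).\tag{6}$$

The proof is in Appendix A and does not use Assumption 1. It encloses the violation event in an event described at the coarse scale $|\alpha|$. A safe point of this event lowers the violation count by a full unit, but lowers the hinge loss by only a fraction of a unit. This slack lets us compare finer scales up to a constant factor, at a cost of order $h(\delta)/N$ instead of $\sqrt{\eta h(\delta)/N}$.

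### 4.2 The optimal sample size

Set $\nu=n+1$ in general. If $p\ge3$ and the pieces are affine in $z$, set instead
$$\nu=\min\{n+1,\ \log(eL/\eta)\}.\tag{7}$$
Define
$$H(\delta)=\min\Big\{q\log\frac{3D}\delta,\ \nu\Big(\frac\Lambda\delta\Big)^p\Big\},\qquad
N^\star=\frac1{\eta\kappa^2}\Big(\sup_{\kappa\le\delta\le B}\delta^2H(\delta)+B^2\log\frac1\beta\Big).$$
Let $N^\star_\infty$ be the same quantity with $q=\infty$.

**Lemma 1 (Entropy of the decisions).** *Under Assumption 1, $q\log(3D/\delta)$ is an entropy profile of $\mathcal R_\Theta$, and $C_p\nu(\Lambda/\delta)^p$ is an entropy profile of $\mathcal R_\Lambda$.*

The proof is in Appendix B.

**Theorem 2 (Finite-sample guarantee).** *Under Assumption 1, the class $\mathcal R_\Theta$ is certified for $N\ge C_pN^\star$, and the class $\mathcal R_\Lambda$ is certified for $N\ge C_pN^\star_\infty$.*

*Proof.* The minimum of two profiles is a profile, so $C_pH$ is a profile of $\mathcal R_\Theta$. For $\delta\in[c_0\kappa,\kappa]$ we have $\delta^2H(\delta)\le c_0^{-p}\kappa^2H(\kappa)$. Hence $N\ge C_pN^\star$ implies (6). The same argument with $q=\infty$ applies to $\mathcal R_\Lambda$. ∎

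The first profile alone gives the sufficient size
$$\frac{CB^2}{\eta\kappa^2}\Big(q\log\frac{3D}{B}+\log\frac1\beta\Big),$$
which already improves (3), with an absolute constant. This part needs only that the clipped constraint value be $D$-Lipschitz in $\theta$.

The second profile changes the dependence on $q$. Take $B=D=\Lambda=1$, $p\ge3$ and $q\ge\nu$. The function $\delta^2\log(3/\delta)$ increases and $\delta^{2-p}$ decreases. So the supremum is attained where the two entries of $H$ cross, or at $\kappa$ if that is larger. This gives, up to factors depending on $p$,
$$N^\star\asymp\frac1\eta\min\Big\{\frac{\nu^{2/p}\big(q\log(eq/\nu)\big)^{1-2/p}}{\kappa^2},\ \frac\nu{\kappa^p}\Big\}+\frac{\log(1/\beta)}{\eta\kappa^2}.$$
For $p\le2$, we get $N^\star\le(n+1+\log(1/\beta))/(\eta\kappa^2)$ for every $q$.

These bounds cannot be improved.

**Theorem 3 (Lower bound).** *Let $n,p,q\ge1$, $L\ge3$, $\eta\le1/4$, $\beta\le1/8$, $D,\Lambda\ge B$ and $\kappa\le B/600$. Define $\nu$ by (7). If $N<c_pN^\star$, there is an instance satisfying Assumption 1 in which $\mathcal R_\Theta$ is not certified. Its pieces are affine in $z$ and in $u$, and its uncertainty sets are unit Euclidean balls. It also meets the definability, Lipschitz, regularity, compactness and range hypotheses of WVS, Theorem 4.1.*

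The proof is in Appendix C. Taking $L$ large shows that $\nu=n+1$ is also optimal in the general case.

WVS prove safety by showing that the true CVaR is nonpositive. That route cannot give Theorem 2.

**Example 1.** Let $x$ be uniform on $[0,1]^2$. Independently, let $u=0$ with probability $\eta$ and $u=-4$ otherwise. Take a scalar decision $z\in[-2,2]$, the constraint $g=\max\{z+u,-2\}$, and $B=\Lambda=2$. The true CVaR of a rule is then $\mathbf E z(x)$. Fix $K>0$, put $N=\lceil K/(\eta\kappa^2)\rceil$, and let $\kappa\to0$.

Let $M$ be the number of samples with $u=0$. By the central limit theorem, $\eta N/2\le M\le\eta N$ with probability tending to $1/2$. By Ajtai et al. (1984), the 1-Wasserstein distance between $M$ uniform points and the uniform law is at least $c\sqrt{(\log M)/M}$ with probability tending to one. By duality, some 1-Lipschitz $z$ has a true mean exceeding its mean over these $M$ points by that amount. Shift $z$ so that the latter mean is $-\kappa$.

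This rule satisfies (2) with $\alpha=-2$, and its true CVaR is positive for small $\kappa$. Yet for large $K$, Theorem 2 shows that all sample-feasible rules are safe with probability at least $1-\beta$.

### 4.3 Guarantees for the convex program

**Corollary 1.** *Let Assumption 1 hold and let $N\ge C_pN^\star_\infty$. With probability at least $1-\beta$, every rule $\hat z$ obtained from (4) is safe.*

*Suppose also that $p\ge3$, that $g\le B$, and that $\Phi$ is $L_\Phi$-Lipschitz in $z$. Fix $\theta\in\Theta$ and $|\alpha|\le B$ with $\alpha+\mathbf E(g(z(\theta,x),u,x)-\alpha)_+/\eta\le-2\kappa$. Then, with probability at least $1-3\beta$, problem (4) is feasible, $\hat z$ is safe, and*
$$\mathbf E\big[\Phi(\hat z(x),u,x)-\Phi(z(\theta,x),u,x)\big]\le C_pL_\Phi\Lambda\Big(\Big(\frac{n+1}N\Big)^{1/p}+\sqrt{\frac{\log(1/\beta)}N}\Big).$$

*Proof.* The first claim follows from Proposition 1 and Theorem 2.

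For the fixed pair $(\theta,\alpha)$, the variable $(g-\alpha)_+$ lies in $[0,2B]$ and has mean at most $\eta B$. By Bernstein's inequality, its sample mean exceeds its mean by $\eta\kappa$ with probability at most $\exp(-\eta N\kappa^2/(6B^2))\le\beta$. Outside this event $z(\theta,\cdot)$ is sample-feasible, so (4) is feasible and $\hat z$ has no larger sample objective.

For $z\in\mathcal R_\Lambda$, the differences $\Phi(z(x),u,x)-\Phi(z(\theta,x),u,x)$ are bounded by $2L_\Phi\Lambda$. By Appendix B, their sup-norm entropy is at most $C_p(n+1)(L_\Phi\Lambda/\delta)^p$. Dudley's entropy bound, truncated at $\delta=L_\Phi\Lambda((n+1)/N)^{1/p}$, and the bounded differences inequality bound their uniform deviation by the stated quantity with probability at least $1-\beta$. ∎

## 5 Conclusions and discussion

We have determined the worst-case number of samples under which sampled CVaR feasibility implies the chance constraint for decision-focused uncertainty sets. Once the model is large, this number no longer depends on the parameter count. In that regime, passing to all Lipschitz rules costs nothing in worst-case sample size and makes training convex.

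Some limitations remain. The constants are not optimized, and we make no numerical claim at the sample sizes used by WVS. The gain in $q$ is for fixed $\Lambda$ and weakens as $p$ grows. The convex program needs a bound on $\Lambda$ and leaves the ellipsoidal class, so it does not find a globally optimal $\theta$. Finally, we have not treated guarantees conditional on the context.

## Appendix A. Proof of the deviation bound

We prove Theorem 1. In this appendix, $C$ does not depend on $c_0$.

Let $\hat P$ be the empirical law. If a rule satisfies (2), then $a=-\alpha$ lies in $[\kappa,B]$, and $\varphi=\varphi_z$ satisfies
$$\hat P(1+\varphi/a)_+\le\eta-\eta\kappa/a.\tag{8}$$
Clipping neither increases the left side nor changes the violation event.

**Symmetrization.** A binomial variable with $N$ trials and success probability above $1/N$ is at least its mean with probability above $1/4$ (Greenberg and Mohri, 2014). Condition (6) gives $\eta N\ge1$. So for an unsafe rule, the empirical law $\hat P'$ of an independent second sample satisfies $\hat P'(\varphi>0)>\eta$ with probability at least $1/4$. It therefore suffices to show that, with probability at least $1-\beta/4$, (8) implies $\hat P'(\varphi>0)\le\eta$ for all $(\varphi,a)$.

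Pair the two samples and condition on the unordered pairs. Then $\mu=(\hat P+\hat P')/2$ is fixed, and $\hat P,\hat P'\le2\mu$. Put $\Delta=\hat P'-\hat P$. For a fixed event $E$, the variable $N\Delta(E)$ is a sum of at most $2N\mu(E)$ independent random signs. By Hoeffding's inequality, with probability at least $1-2e^{-w}$,
$$|\Delta(E)|\le2\sqrt{w\mu(E)/N}.\tag{9}$$

**A union bound.** Let $\delta_i=2^ic_0\kappa$ and $t_i=\eta N4^{-i}$ for $0\le i\le I$, where $I$ is the largest index with $\delta_I\le B/16$. If $C_0$ is large in terms of $c_0$, then (6) gives $t_i\ge2h(\delta_i)$ and $t_I\ge\log(192/\beta)$.

For each $j\ge0$, Definition 2 with $Q=\mu$ gives a cover $\mathcal G_{ij}$ with accuracy $\delta_i$, exceptional mass $\eta4^{-j}$, and size at most $e^{(1+j)t_i}$. Assign the weight $w=2(1+j)t_i$ to the events
$$\{\psi>-k\delta_i\},\qquad\psi\in\mathcal G_{ij},\quad k\in\{1,3,5\}.$$
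Assign to a set difference of two such events the sum of their weights. The sum of $e^{-w}$ over the listed events is
$$S\le3\sum_{i,j}e^{-(1+j)t_i}\le12e^{-t_I}.$$
Hence (9) holds for all listed events and all their differences, except with probability $2S+2S^2\le\beta/4$. The rest of the argument is deterministic.

Put $e_k=\eta(1+k)4^{-k}$, a decreasing sequence. If $E$ has weight at most $4Ne_k$, then (9) gives $|\Delta(E)|\le\frac25\mu(E)+10e_k$. Consequently,
$$\hat P(E)\le\tfrac32\hat P'(E)+13e_k,\qquad\hat P'(E)\le\tfrac32\hat P(E)+13e_k.\tag{10}$$

**The coarse event.** Fix $(\varphi,a)$ satisfying (8), and choose $i$ with $\delta_i\le a/16<2\delta_i$. For $0\le j\le i$, let $\psi_j\in\mathcal G_{ij}$ approximate $\varphi$ outside a set $E_j$ with $\mu(E_j)\le\eta4^{-j}$. Define
$$A_j=\{\psi_j>-3\delta_i\},\qquad A=\{\psi_i>-5\delta_i\},\qquad b=\hat P'(A\cap\{\varphi\le0\}).$$
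Then
$$\begin{aligned}\{\varphi>-2\delta_i\}&\subset A_j\subset\{\varphi>-4\delta_i\}&&\text{outside }E_j,\\ \{\varphi>-4\delta_i\}&\subset A\subset\{\varphi>-6\delta_i\}&&\text{outside }E_i.\end{aligned}\tag{11}$$
In particular,
$$\hat P'(\varphi>0)\le\hat P'(A)-b+2\eta4^{-i}.\tag{12}$$
On $A\setminus E_i$, the hinge $(1+\varphi/a)_+$ is at least $5/8$. So (8) gives $\hat P(A)\le4\eta$. By (10) and (11), both $\mu(A)$ and $\mu(A_0)$ are at most $C\eta$.

**Step 1, the fine scales.** For $0\le k\le i$, let $m_k=\hat P(A\cap\{\varphi\le-2\delta_k\})$. Take an approximant $\psi\in\mathcal G_{kk}$ of $\varphi$, and set $F_k=\{\psi>-\delta_k\}$. Outside a set of $\mu$-measure at most $e_k$,
$$A\cap\{\varphi\le-2\delta_k\}\subset A\setminus F_k\subset A\cap\{\varphi\le0\}.$$
The middle event has weight $2Ne_i+2Ne_k\le4Ne_k$. By (10),
$$m_k\le\tfrac32b+Ce_k.\tag{13}$$

On $A\setminus E_i$, we have
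$$(-\varphi)_+\le2\delta_0+\sum_{k<i}2\delta_k\mathbf 1\{\varphi\le-2\delta_k\}+4\delta_i\mathbf 1\{\varphi\le-2\delta_i\}.$$
The coefficients of the indicators sum to at most $6\delta_i\le3a/8$. Also, $\sum_k\delta_ke_k\le4\eta\delta_0$ and $\delta_0/a\le2^{-i}$. Integrating $(1+\varphi/a)_+\ge1-(-\varphi)_+/a$ over $A\setminus E_i$ and using (13) gives
$$\hat P(A)\le\hat P(1+\varphi/a)_++\tfrac9{16}b+C\eta2^{-i}.\tag{14}$$

**Step 2, the coarse scale.** Put $A_{i+1}=A$ and $\zeta=\mu(A\cap\{\varphi\le-2\delta_i\})$. By (13),
$$\zeta\le(m_i+b)/2\le\tfrac54b+Ce_i.$$
By (11), for $1\le j\le i+1$ the symmetric difference of $A_j$ and $A_{j-1}$ has $\mu$-measure at most $\zeta+C\eta4^{-j}$. Each of its two parts has weight at most $4(1+j)t_i$. Applying (9) to these parts and to $A_0$, and summing, gives
$$\begin{aligned}|\Delta(A)|&\le C\eta2^{-i}+C2^{-i}\sum_{j=1}^{i+1}\sqrt{(1+j)\,\eta\,(\zeta+\eta4^{-j})}\\&\le C\eta2^{-i}+C2^{-i}(1+i)^{3/2}\sqrt{\eta\zeta}\\&\le C\eta2^{-i}+\zeta/5\ \le\ C\eta2^{-i}+b/4.\end{aligned}\tag{15}$$
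The last line uses the arithmetic-geometric mean inequality and $(1+i)^34^{-i}\le C2^{-i}$.

**Combining the bounds.** From (8), (12), (14) and (15),
$$\hat P'(\varphi>0)\le\eta-\frac{\eta\kappa}a+\Big(\frac9{16}+\frac14-1\Big)b+C\eta2^{-i}.$$
The coefficient of $b$ is negative, and $2^{-i}<32c_0\kappa/a$. For a small absolute constant $c_0$, the right side is at most $\eta$. ∎

## Appendix B. Entropy of the decisions

We prove Lemma 1. Clipping is 1-Lipschitz, so it suffices to approximate the unclipped constraint values.

**Parameters.** A $(\delta/D)$-net of $\Theta$ with at most $(3D/\delta)^q$ points gives a sup-norm cover of $\mathcal R_\Theta$.

**General pieces.** By Kirszbraun's theorem and projection onto $\mathcal Z$, we may extend each rule in $\mathcal R_\Lambda$ to $[0,1]^p$. Let $\delta\le\Lambda$. Divide the cube into at most $C_p(\Lambda/\delta)^p$ congruent cubes of diameter at most $\delta/(4\Lambda)$, listed so that consecutive cubes share a face.

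We approximate the values at the centers within $\delta/4$, in this order. The first value needs at most $(9\Lambda/\delta)^{n+1}$ choices. Each later value lies within $\delta/2$ of the preceding approximation, so it needs at most $5^{n+1}$ choices. The resulting piecewise constant maps, projected onto $\mathcal Z$, form a sup-norm $\delta$-cover. The logarithm of its size is at most $C_p(n+1)(\Lambda/\delta)^p$.

**Affine pieces.** Let $p\ge3$, and let $J$ be the least integer with $\sqrt p\,\Lambda2^{-J}\le\delta/2$. For a dyadic cube $T$ of generation $1\le j\le J$, let $v_T$ be the value of $z$ at its center minus the value at the center of its parent. For the unit cube, let $v_T$ be the value at its center. In both cases $\|v_T\|\le\sqrt p\,\Lambda2^{-j}$.

Put $\omega_j^2=2^{(j-J)(p/2-1)}$, so that $\sum_{j\le J}\omega_j^2<4$. Stack the vectors $v_T/\omega_j$ into one vector $V$. Then
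$$\|V\|^2\le p\Lambda^2\sum_{j\le J}2^{j(p-2)}\omega_j^{-2}\le4p\Lambda^22^{J(p-2)}\le C_p\delta^2(\Lambda/\delta)^p.$$

Write $g_l(z,u,x)=g_l(0,u,x)+\langle a_l(u,x),z\rangle$, with $\|a_l\|\le1$. Let $\Psi_l(u,x)$ have the block $\omega_ja_l$ at the generation-$j$ cube containing $x$, for each $j\le J$, and zeros elsewhere. Then $\|\Psi_l\|\le2$, and telescoping gives
$$|\langle a_l,z(x)\rangle-\langle V,\Psi_l\rangle|\le\delta/2.$$

Given $Q$ and $t$, set $r=\log(eL/\eta)+t$ and define the seminorm
$$\|V\|_*=\Big(\mathbf E_Q\sum_l|\langle V,\Psi_l\rangle|^r\Big)^{1/r}.$$
For a standard Gaussian vector $G$, we have $\mathbf E\|G\|_*\le CL^{1/r}\sqrt r\le C\sqrt r$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that a Euclidean ball of radius $\rho$ is covered by at most $\exp(C\rho^2(\mathbf E\|G\|_*)^2/\varepsilon^2)$ seminorm balls of radius $\varepsilon$. With $\varepsilon=\delta/(2e)$, the exponent is at most
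$$C_pr(\Lambda/\delta)^p\le C_p(1+t)\log(eL/\eta)(\Lambda/\delta)^p.$$
If $\|V-V'\|_*\le\varepsilon$, Markov's inequality gives
$$Q\big(\max_l|\langle V-V',\Psi_l\rangle|>\delta/2\big)\le e^{-r}\le\eta e^{-t}.$$
The functions $\max_l(g_l(0,u,x)+\langle V',\Psi_l\rangle)$, with $V'$ ranging over the centers of the balls, form the required cover. ∎

## Appendix C. Proof of the lower bound

We prove Theorem 3. Suppose that $\mathcal R_\Theta$ is certified, with $N$ samples, in every instance of the stated kind. We show that $N\ge c_pN^\star$.

**Realizing a decision map.** Let $X=[0,1]^p$, let $\Theta$ be the unit ball, and let $\mathcal Z$ be the ball of radius $\Lambda$. Let $y(\theta,x)\in\mathbf R^n$ be semialgebraic and Lipschitz, with $\|y\|<\Lambda$. Split $u$ into $L$ blocks $u_l\in\mathbf R^{n+1}$, and set
$$f=\langle u_1,(z_{1:n},1)\rangle,\qquad g_l=\langle u_l,(z_{1:n},1)\rangle\quad(l\ge2).$$
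Let $\mathcal U(\theta,x)$ be the unit ball whose center has first block $-(y,1)/\|(y,1)\|$ and remaining blocks $(0,-2-\Lambda)$. The worst-case cost is
$$\|(z_{1:n},1)\|-\frac{\langle(y,1),(z_{1:n},1)\rangle}{\|(y,1)\|}.$$
By Cauchy–Schwarz, it is nonnegative and vanishes only at $z_{1:n}=y$. The other constraints are strict there, so $z(\theta,x)=(y(\theta,x),0)$.

The only active constraint is a second-order cone constraint, away from the apex. As a smooth inequality, it has derivative $-1$ in $z_{n+1}$ and a positive definite Hessian in $z_{1:n}$. This gives constraint nondegeneracy and the strong second-order condition required by WVS. Their range condition holds because the laws below have finite support.

**The rules.** Fix $s\in[6\kappa,B/100]$, and put $M=\lfloor1/(4\eta)\rfloor$. By a volume argument, $\mathbf R^n$ contains at least $\max\{2,e^{cn}\}$ unit vectors $v_j$ with pairwise inner products at most $1/2$. Let $J_0\ge2$ be the smaller of their number and $(L-1)M$. Then $\log J_0\ge c\nu$. Define
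$$J=\min\big\{J_0,\ \lfloor(D/(8s))^q\rfloor\big\},\qquad K=\min\Big\{\lfloor(\Lambda/(8s))^p\rfloor,\ \Big\lfloor\frac{q\log(D/(8s))}{\log J}\Big\rfloor\Big\}.$$
Since $D,\Lambda\ge100s$, we have
$$J\ge2,\qquad K\ge1,\qquad J^K\le(D/(8s))^q,\qquad K\log J\ge c_pH(s).$$

Choose contexts $x_1,\dots,x_K$ at mutual distance at least $8s/\Lambda$. Choose parameters $\theta_\sigma$, indexed by $\sigma\in\{1,\dots,J\}^K$, at mutual distance at least $8s/D$. Define
$$y(\theta,x)=4s\sum_{\sigma,k}\Big(1-\frac{D\|\theta-\theta_\sigma\|}{4s}\Big)_+\Big(1-\frac{\Lambda\|x-x_k\|}{4s}\Big)_+v_{\sigma_k}.$$
At most one summand is nonzero at each point. So $y$ has Lipschitz constants $D$ and $\Lambda$, its norm is at most $4s$, and $y(\theta_\sigma,x_k)=4sv_{\sigma_k}$.

**The distributions.** Put $\varepsilon=2\kappa/s\le1/3$. Divide the labels $1,\dots,J$ into groups $l=2,\dots,L$, each of size at most $M$.

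Under $\mathbf P_0$, the context is uniform on $\{x_1,\dots,x_K\}$. Each group independently activates at most one of its labels, each with probability $\eta(1+3\varepsilon)$. A group is therefore inactive with probability at least $1/2$. The law $\mathbf P_\sigma$ is the same, except that at $x_k$ the label $\sigma_k$ has probability $\eta(1-\varepsilon)$.

Set $u_l=(v_j,\kappa-4s)$ if group $l$ activates $j$. Set every other block, including $u_1$, to $(0,-B)$. All pieces are then 1-Lipschitz in $z$.

At each context, the two laws differ in one group only. Bounding the relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbf P_\sigma\|\mathbf P_0)\le(4\eta\varepsilon)^2(1/\eta+2)\le24\eta\varepsilon^2.\tag{16}$$

For the parameter $\theta_\tau$ at $x_k$, we have $g=\kappa$ if $\tau_k$ is active, and $g\le-s$ otherwise. Two facts follow under $\mathbf P_\sigma$.

1. If $\tau$ agrees with $\sigma$ in a fraction $\phi$ of the coordinates, its violation probability is $\eta(1+3\varepsilon-4\varepsilon\phi)$. So $\theta_\tau$ is safe only if $\phi\ge3/4$.
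2. The parameter $\theta_\sigma$ is sample-feasible with probability at least $1/4$. Indeed, its violation frequency is at most its mean $\eta(1-\varepsilon)$ with that probability. For $N\ge2$ this is the binomial bound of Appendix A applied to the complement, and for $N=1$ it is immediate. With $\alpha=-s$, the left side of (2) is then at most $-s+(1-\varepsilon)(s+\kappa)\le-\kappa$.

**The confidence term.** Take $s=B/100$ and fix $\sigma$. Under $\mathbf P_0$, the parameter $\theta_\sigma$ is unsafe, so it is sample-feasible with probability at most $\beta$. Write $\mathrm{kl}$ for the binary relative entropy. Fact 2, (16) and data processing give
$$24N\eta\varepsilon^2\ge\mathrm{kl}(1/4,\beta)\ge c\log(1/\beta).$$
Therefore
$$\eta N\kappa^2\ge cB^2\log(1/\beta).\tag{17}$$

**The entropy term.** Now take any $s\in[6\kappa,B/100]$. Draw $\sigma$ uniformly, and draw the sample from $\mathbf P_\sigma$. Let $\hat\tau$ be the first index for which $\theta_{\hat\tau}$ is sample-feasible, or a fixed index if there is none. By the two facts and certification, $\hat\tau$ agrees with $\sigma$ in at least $3K/4$ coordinates with probability at least $1/4-\beta\ge1/8$.

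If the sample is instead drawn from $\mathbf P_0$, independently of $\sigma$, the number of agreements is binomial with parameters $K$ and $1/J$. By Chernoff's bound, the same event then has probability at most
$$\exp(-K\,\mathrm{kl}(3/4,1/J))\le\exp(-cK\log J).$$
Data processing and the inequality $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ give
$$24N\eta\varepsilon^2\ge cK\log J-\log2.$$
By (17), the left side is also bounded below by a positive absolute constant, so the term $\log2$ can be absorbed. We obtain
$$\eta N\kappa^2\ge c_ps^2H(s)\qquad\text{for all }s\in[6\kappa,B/100].$$

Finally, given $\delta\in[\kappa,B]$, take $s=\max\{\delta/100,6\kappa\}$. Then $\delta/100\le s\le6\delta$, so $s^2H(s)\ge c_p\delta^2H(\delta)$. Together with (17), this gives $N\ge c_pN^\star$. ∎
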